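# Cross-chain Swaps with Optimal Average Delay

Claude

*Autonomous unpublished manuscript*

**Abstract.** The parties to a cross-chain swap cannot use their assets until the swap settles. In standard timelock protocols, a deviating party can make this take time of order $n\Delta$, where $n$ is the number of parties and $\Delta$ is the time of a blockchain transaction, measured in off-chain message delays. This paper determines, up to constant factors, the best average settlement delay that can be guaranteed against any number of deviating parties. The model is synchronous, signatures are ideal, and contracts cannot observe other chains. For indivisible assets, given a public random coin, every swap system that has an atomic protocol has one with expected delay at most $2\Delta+2\sqrt{n\Delta}+1$. For divisible assets and additive preferences that give every coalition a profit margin $\varepsilon\in(0,1]$, a deterministic atomic protocol has amount-weighted delay $2\Delta+O(\min\{\sqrt{n\Delta},(\Delta/\varepsilon)^{1/3}\})$. Atomicity holds in every execution. Both bounds are tight on cycles, even for protocols that use randomness and arbitrary cryptography.

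## 1. Introduction

Digital assets live on separate blockchains, and a contract on one chain cannot see what happens on another. Cross-chain swap protocols let distrusting parties trade such assets safely. The price is paid in time: assets sit in escrow until every party has had a chance to respond to the others.

Herlihy [13] modeled a swap as a digraph of parties and asset transfers, and gave an *atomic* protocol for it, that is, one that is live, safe and a strong Nash equilibrium. Chan, Chrobak and Lesani [4] allowed each party its own preferences over outcomes, and characterized the resulting *swap systems* that have atomic protocols. They showed that whenever an atomic protocol exists, Herlihy's protocol on a suitable subgraph is one.

This settles which swaps can be carried out, but not how fast. Suppose that twenty traders exchange assets around a cycle. A message between two traders takes a second, and an hour must be allowed for a transaction to be confirmed. If one trader falls silent after the assets are escrowed, the timelock protocols of [13, 14, 15] can keep another trader waiting for about twenty hours or more. On a single chain this linear cost can be avoided by consulting a common contract [16]. Independent chains have no such contract.

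So what is the smallest delay that an atomic protocol can guarantee, and how does it depend on the parties' preferences?

We answer this question for the *average* delay: the time until a conforming party's asset is transferred or released, averaged over the protocol's randomness and over the units of the asset, under the worst behavior of everyone else. We count time in off-chain message delays, and a transaction takes at most $\Delta\ge1$ such units. The table gives the optimal delay for the worst $n$-party system in each class.

| Assets and preferences | Protocol uses | Optimal delay |
|---|---|---|
| Indivisible, with any preferences that admit an atomic protocol | Signatures and a public coin | $\Theta(\Delta+\sqrt{n\Delta})$ |
| Divisible, with additive preferences of margin $\varepsilon\in(0,1]$ | Signatures | $\Theta(\Delta+\min\{\sqrt{n\Delta},(\Delta/\varepsilon)^{1/3}\})$ |

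The public coin is a random value shown to all contracts. It receives no information about the swap. Margin $\varepsilon$ means that every coalition values what it receives from outsiders at least $1+\varepsilon$ times as much as what it gives them. Thus a fixed margin, however small, bounds the delay independently of the number of parties.

The sections are arranged as follows.

- Section 2 defines the model and the delay.
- Section 3 presents the *ladder protocol*, which underlies both upper bounds.
- Section 4 proves the square-root bound for indivisible assets.
- Section 5 refines the ladder to obtain the cube-root bound.
- Section 6 proves one lower bound that matches both.

For practice, the message is that fast messages can compensate for slow chains. In the example above, the expected delay drops to less than two hours and nine minutes. The improvement is in the average. A rare execution, or a small part of a divisible asset, may still take time of order $n\Delta$.

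## 2. Swap Systems and Delay

**Swap Systems.** We recall the model of [4]. A swap system consists of a digraph $\mathcal D=(V,A)$ with $n=|V|$ parties and a preference order $\preceq_v$ for each party $v$. An arc $(u,v)$ is an asset that its owner $u$ may transfer to $v$. The *outcome* of a party records which of its incoming and outgoing assets are transferred. For a subgraph $\mathcal H$, let $\mathrm{Deal}^{\mathcal H}_v$ be the outcome of $v$ when exactly the arcs of $\mathcal H$ are transferred. Let $\mathrm{NoDeal}_v$ be the empty outcome. Each $\preceq_v$ is a partial order such that:

- (p.1) $\mathrm{NoDeal}_v\prec_v\mathrm{Deal}^{\mathcal D}_v$.
- (p.2) Receiving more assets, or giving fewer, yields an outcome at least as good.

An outcome is *acceptable* if it is at least as good as $\mathrm{NoDeal}_v$. Herlihy's model corresponds to *h-swap systems*. There, an outcome is acceptable exactly when the party gives nothing or receives everything, and only outcomes in which it receives everything are at least as good as $\mathrm{Deal}^{\mathcal D}_v$.

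**Properties.** A party *conforms* if it follows the protocol. Any number of parties may deviate and collude. A protocol is *atomic* if every execution satisfies these conditions.

- *Liveness:* If all parties conform, each $v$ gets an outcome at least as good as $\mathrm{Deal}^{\mathcal D}_v$.
- *Safety:* Every conforming party gets an acceptable outcome.
- *Strong Nash equilibrium:* No coalition, with all other parties conforming, makes each member at least as well off as under the protocol and some member strictly better off.

A coalition may also bypass the protocol and move its own assets along their arcs directly.

By [4, Theorem 3], a swap system has an atomic protocol if and only if $\mathcal D$ has a spanning subgraph $\mathcal G$ such that:

- (c.1) Every component of $\mathcal G$ is strongly connected and has more than one vertex.
- (c.2) $\mathrm{Deal}^{\mathcal G}_v\succeq_v\mathrm{Deal}^{\mathcal D}_v$ for all $v$.
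- (c.3) No subgraph $\mathcal H$ of $\mathcal D$ has $\mathrm{Deal}^{\mathcal H}_v\succeq_v\mathrm{Deal}^{\mathcal G}_v$ for all its vertices $v$, strictly for at least one.

We call such systems *feasible*.

**Protocols.** We use isolated contracts, as in [13, 14], and the two time scales of [16].

- (m.1) Time is divided into ticks $1,2,\dots$, and *time $t$* is the end of tick $t$. In tick $t$, a conforming party acts on what it has seen by time $t-1$. An off-chain message sent in tick $t$ arrives by time $t$. A transaction submitted in tick $t$ is recorded, with its sender, by time $t+\Delta-1$, where $\Delta\ge1$ is an integer. Within these bounds the timing is adversarial.
- (m.2) Each arc has its own chain, and additional chains without assets are allowed. Every party can read and write to every chain. The contract on a chain is a public function of that chain's transcript. It holds no secrets and cannot read other chains, and chains do not certify their state to one another.
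- (m.3) The contract on arc $e$ determines the fraction $x_e(t)$ of the asset paid to the recipient by time $t$, and the fraction $r_e(t)$ released to the owner. Both start at $0$ and never decrease, and their sum is at most $1$. Nothing is paid unless the transcript contains a transaction of the owner. For an indivisible asset, both fractions lie in $\{0,1\}$.

Parties may have private randomness and any setup before time $0$, such as keys. As usual in this area, our protocols treat signatures as unforgeable. In the model *with a public coin*, the same fresh random value is appended to all transcripts at the end of each tick, after that tick's transactions.

**Delay.** Let $x_e=\lim_t x_e(t)$ be the final payment, and let $p_e(t)=1-x_e(t)-r_e(t)$ be the *pending* fraction. Then

$$x_e(t)\le x_e\le x_e(t)+p_e(t).\tag{1}$$

The *delay* of a protocol is the supremum of

$$\mathbf E\Big[\sum_{t\ge0}p_e(t)\Big]$$

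over all timings, all strategies of the deviating parties, and all arcs $e$ whose owner conforms.

For an indivisible asset this is the expected time until it is transferred or released. For a divisible asset it is the average of that time over its units, in line with the money-times-time cost of [16]. An asset that is reserved for the swap counts as pending even before it is deposited.

## 3. The Ladder Protocol

The protocol cuts every asset into slices, and the parties approve the slices one at a time, off-chain. However the approvals are interrupted, a contract is left in doubt about at most one slice. Only that slice goes through a slow dispute.

**Schedules.** A *schedule* consists of:

- levels $0=a_0<a_1<\dots<a_K=1$;
- integer due times $\tau_1\le\dots\le\tau_K$ with $\tau_k\ge2\Delta+k$;
- a *decay map* $g:[0,1]\to[0,1]$ with $g(x)\le x$.

Slice $k$ is the part $(a_{k-1},a_k]$ of an asset, and its width is $h_k=a_k-a_{k-1}$. We write $g^s$ for the $s$-th iterate of $g$, and set $g^\infty=0$. Note that $g^s(x)$ is nonincreasing in $s$.

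**Claims.** For each stage $k=1,\dots,K$, a party can sign two distinct messages, a *vote* and an *endorsement*. Both name the swap and the stage. A *certificate* for stage $k$ consists of the votes of all $n$ parties. A *claim* for stage $k$ is a certificate together with a possibly empty set of endorsements for that stage.

A claim recorded at time $t$ has *lateness*

$$s=\max\{0,\lceil(t-\tau_k)/\Delta\rceil\}.$$

It is *valid* if at least $s$ distinct parties have endorsed it. In particular, a valid claim has lateness at most $n$. This deadline rule is that of Dolev and Strong [7], used for swaps in [13, 14, 15].

**Parties.** The protocol runs on a spanning subgraph of $\mathcal D$. The contracts *of $v$* are those on its incoming and outgoing arcs in that subgraph.

> **Algorithm 1: The ladder protocol for party $v$**
>
> 1. *Deposit.* In tick $1$, deposit the outgoing assets in their contracts. Stage $0$ is *completed* if all contracts of $v$ are funded at time $\Delta$.
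> 2. *Vote.* For $k=1,\dots,K$: if stage $k-1$ was completed, send a vote for stage $k$ to everyone in tick $\Delta+k$. Stage $k$ is *completed* if $v$ holds its certificate at time $\Delta+k$.
> 3. *Submit.* For each completed stage $k\ge1$, submit its certificate to all contracts of $v$ in tick $\tau_k-\Delta+1$.
> 4. *Relay.* The first time that any contract records a valid claim for a stage that $v$ did not complete, endorse the claim and submit it to all contracts of $v$ in the next tick.

A claim for stage $k$ contains the vote of $v$. It therefore cannot appear before time $\Delta+k$, when $v$ knows whether it completed that stage. Also, $v$ votes in at most one stage that it does not complete, so Step 4 concerns at most one stage.

**Contracts.** A contract that is not funded at time $\Delta$ pays nothing. For a funded contract $e$, let $s_k(e)$ be the least lateness of a valid claim for stage $k$ on $e$, or $\infty$ if there is none. If $s_k(e)=0$ for all $k$, set $k_e=K+1$ and $x_e=1$. Otherwise, let $k_e$ be the first stage $k$ with $s_k(e)>0$, and set

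$$x_e=\max\{a_{k-1},\,g^{s_k(e)}(a_k)\}\qquad\text{for }k=k_e.\tag{2}$$

The contract pays or releases each part of the asset as soon as its transcript determines that part's fate.

*Example 1.* Ada, Ben and Cyrus trade around a triangle, with four equal slices, a common due time and $g(x)=x$. Cyrus collects the other votes for stage 3 but withholds his own. Ada and Ben submit certificates 1 and 2, and never vote in stage 4. At the due time, each contract pays one half and releases one quarter. Only the third slice remains pending. If Cyrus later makes a valid claim for it on one chain, Ada and Ben carry the claim to the others.

Call an arc *guarded* if at least one of its endpoints conforms.

**Lemma 1.** *If all parties conform, every contract pays $1$. In every execution, the payments of any two contracts on guarded arcs $e,e'$ satisfy $x_{e'}\ge g(x_e)$.*

*Proof.* If all parties conform, they complete every stage and every certificate is recorded by its due time. This proves the first statement.

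For the second, we may assume $x_e>0$. Then $x_e=g^s(a_k)$ for some stage $k\ge1$ with $s=s_k(e)<\infty$. (If the maximum in (2) is its first term, take $k=k_e-1$ and $s=0$. The same choice works when $k_e=K+1$.)

Let $v$ be a conforming endpoint of $e'$. A certificate for stage $k$ exists, so $v$ voted in stage $k$ and hence completed stages $0,\dots,k-1$. Thus $e'$ is funded and, by Step 3, $k_{e'}\ge k$.

We show that $s_k(e')\le s+1$. If $v$ completed stage $k$, then $s_k(e')=0$. Otherwise $v$ relays an earliest valid claim for stage $k$. Its lateness $s^*$ is at most $s$. It has at least $s^*$ endorsements, none of them by $v$, who has not endorsed anything yet. The relayed claim therefore has at least $s^*+1$ endorsements. It is recorded on $e'$ at most $\Delta$ ticks after the original, so its lateness is at most $s^*+1$ and it is valid.

If $s_k(e')=0$, then $x_{e'}\ge a_k\ge g(x_e)$. Otherwise $k_{e'}=k$, and (2) gives $x_{e'}\ge g^{s+1}(a_k)=g(x_e)$. ∎

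Write $y^+=\max\{y,0\}$, and define the *dispute cost* of slice $k$ by

$$B_k=\sum_{s=1}^{n}\big(g^s(a_k)-a_{k-1}\big)^+.$$

**Lemma 2.** *In every execution, every funded contract $e$ satisfies*

$$\sum_{t\ge0}p_e(t)\le\sum_{k=1}^K h_k\tau_k+\Delta\max_kB_k.$$

*Proof.* A slice $k<k_e$ is paid by time $\tau_k$. A slice $k>k_e$ is released by time $\tau_{k_e}\le\tau_k$. The first term accounts for these slices, and for slice $k_e$ before its due time.

Now suppose $k=k_e\le K$, and let $\tau_k+(s-1)\Delta\le t<\tau_k+s\Delta$ with $s\ge1$. If a valid claim for stage $k$ has been recorded by time $t$, then $x_e$ is determined and nothing is pending. Otherwise any future claim has lateness at least $s$. By (2), the pending amount is then at most $(g^s(a_k)-a_{k-1})^+$, and it is $0$ if $s>n$. Summing over these $t$ gives at most $\Delta B_k$. ∎

**The uniform schedule.** Let $m=\lceil\sqrt{n\Delta}\rceil$. The *uniform schedule* has $K=m$, levels $a_k=k/m$, one due time $\tau=2\Delta+m$, and $g(x)=x$. By Lemma 1, all contracts on guarded arcs pay the same fraction. Every $B_k$ equals $n/m$, so the bound of Lemma 2 is

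$$2\Delta+m+\frac{n\Delta}{m}\le2\Delta+2\sqrt{n\Delta}+1.\tag{3}$$

With this schedule a party sends each of its contracts at most three transactions: a deposit, a bundle of certificates and a relay.

## 4. Swap Systems with Indivisible Assets

An indivisible asset cannot be sliced. Instead, we let it follow the fate of one slice, chosen at random after each contract knows which slice is in doubt.

**Theorem 1.** *In the model with a public coin, every feasible swap system with $n$ parties and indivisible assets has an atomic protocol with delay at most $2\Delta+2\sqrt{n\Delta}+1$.*

*Proof.* Let $\mathcal G$ satisfy (c.1)–(c.3). Assets outside $\mathcal G$ are released at once. On $\mathcal G$ we run the ladder protocol with the uniform schedule, except that a contract only computes its ladder payment, which we now call $z_e$. The coin at time $\tau$ supplies a uniform $\theta\in\{1,\dots,m\}$. Contract $e$ transfers its whole asset if $z_e\ge\theta/m$ and releases it otherwise, as soon as it knows which is the case.

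We first bound the delay. The transactions recorded by time $\tau$ determine $k_e$, so $k_e$ is independent of $\theta$. If $\theta<k_e$, the asset is transferred by time $\tau$. If $\theta>k_e$, it is released by time $\tau$. The remaining case has probability at most $1/m$, and then the asset is settled by time $\tau+n\Delta$. The delay is therefore bounded by (3).

Next we prove atomicity. Lemma 1 holds for any behavior of the deviating parties, including behavior that depends on $\theta$. So in every execution, the contracts on the guarded arcs of $\mathcal G$ either all transfer their assets or all do not. If everyone conforms they all transfer, and (c.2) gives liveness. A conforming party $v$ ends with $\mathrm{Deal}^{\mathcal G}_v$ or $\mathrm{NoDeal}_v$, possibly improved by gifts from deviating parties. Safety follows from (p.1), (p.2) and (c.2).

Finally, suppose that all parties outside a coalition $C$ conform, and that each $v\in C$ obtains an outcome $\omega_v\succeq_v\mathrm{Deal}^{\mathcal G}_v$, strictly for some $v$. There are two cases.

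Suppose that no asset enters $C$ from outside. Let $\mathcal H$ consist of $C$ and the transferred arcs inside $C$. By (p.2), $\mathrm{Deal}^{\mathcal H}_v\succeq_v\omega_v$ for all $v\in C$. This contradicts (c.3).

Otherwise some guarded contract transfers its asset, and so all of them do. Let $\mathcal H$ be the spanning subgraph of all transferred arcs. A party $v\notin C$ receives all its incoming assets in $\mathcal G$ and gives none outside $\mathcal G$, so $\mathrm{Deal}^{\mathcal H}_v\succeq_v\mathrm{Deal}^{\mathcal G}_v$. For $v\in C$ we have $\mathrm{Deal}^{\mathcal H}_v=\omega_v$. This again contradicts (c.3). ∎

*Comment.* Atomicity needs only that all contracts see the same $\theta$. A predictable or biased coin can slow the protocol down, but cannot make it unsafe. Randomness beacons [17] and verifiable delay functions [3] are the usual ways to implement such a coin. We analyze only the ideal version.

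## 5. Swap Systems with Margins

For divisible assets no coin is needed. Moreover, a party that profits from the swap can accept a slightly smaller fraction than it gives. This lets the disputed slice shrink as the dispute goes on. Some care is required, because a coalition must not be able to capture the profit of the other parties.

**Additive systems.** Following Imoto et al. [15], let each asset $e$ have value $w_e^-$ to its owner and value $w_e^+$ to its recipient. We assume $0<w_e^-\le w_e^+$, and that any real fraction of an asset can be transferred. The payoff of $v$ is

$$U_v(x)=\sum_{e\text{ enters }v}w_e^+x_e-\sum_{e\text{ leaves }v}w_e^-x_e.$$

Outcomes are compared by payoff, so an outcome is acceptable when its payoff is nonnegative.

For $C\subseteq V$, let $W^+(C)$ be the sum of $w_e^+$ over the arcs entering $C$, and let $W^-(C)$ be the sum of $w_e^-$ over the arcs leaving $C$. The system has *margin* $\varepsilon\ge0$ if

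$$W^+(C)\ge(1+\varepsilon)\,W^-(C)\qquad\text{for all }C\subseteq V.$$

Margin $0$ says exactly that no coalition raises its total payoff by leaving and trading internally.

*Example 2.* Suppose that the assets have market prices, and that each party gives and receives the same total price. Suppose also that each asset is worth at most its price to its owner, and at least $1+\varepsilon$ times its price to its recipient. Prices then balance across every cut, so the system has margin $\varepsilon$.

**Lemma 3.** *Consider an additive system with margin $\varepsilon$, and a schedule whose decay map satisfies*

$$x\le(1+\varepsilon)g(x)\quad\text{and}\quad1-g(x)\le(1+\varepsilon)(1-x)\tag{4}$$

*for all $x\in[0,1]$. Then the ladder protocol on $\mathcal D$ is atomic. In fact, no coalition can increase the sum of its payoffs by deviating.*

*Proof.* Liveness is part of Lemma 1. If some party conforms, let $y$ be the largest payment of a contract on a guarded arc. By Lemma 1, all such payments lie in $[g(y),y]$. A conforming party $v$ therefore has

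$$U_v(x)\ge g(y)W^+(\{v\})-yW^-(\{v\})\ge\big((1+\varepsilon)g(y)-y\big)W^-(\{v\})\ge0.$$

This proves safety.

Now let all parties outside $C$ conform, and compare the total payoff of $C$ with its total payoff when everything is transferred. An arc inside $C$ contributes $(w_e^+-w_e^-)(x_e-1)\le0$ to the difference. This settles the case $C=V$. For $C\ne V$, the arcs entering or leaving $C$ are guarded, and together they contribute at most

$$(1-g(y))W^-(C)-(1-y)W^+(C)\le(1-y)\big((1+\varepsilon)W^-(C)-W^+(C)\big)\le0.$$

So the total payoff does not increase, which implies the strong Nash property. ∎

The first condition in (4) limits the decay near $0$ and provides safety. The second limits it near $1$ and provides the equilibrium. We will therefore use thin slices near both ends.

**Theorem 2.** *Every additive system with $n$ parties, divisible assets and margin $\varepsilon\in[0,1]$ has a deterministic atomic protocol, using no coin, with delay at most*

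$$2\Delta+\min\big\{2\sqrt{n\Delta}+1,\ 14(\Delta/\varepsilon)^{1/3}\big\}.$$

*For $\varepsilon=0$, the second term of the minimum is infinite.*

*Proof.* The identity map satisfies (4), so the uniform schedule gives the first bound by (3).

For the second bound, let $\varepsilon>0$ and set

$$\eta=\frac{\varepsilon}{1+\varepsilon},\qquad g(x)=x-\eta\min\{x,1-x\}.$$

Then $g(x)\ge(1-\eta)x=x/(1+\varepsilon)$ and $1-g(x)\le(1+\eta)(1-x)$. So (4) holds, and the protocol is atomic for any levels and due times.

Let $R=(\Delta/\varepsilon)^{1/3}\ge1$, $m=\lceil R\rceil$, $K=2m+\lceil\log_2n\rceil$ and $\tau_k=2\Delta+k$. Define

$$a_k=\begin{cases}
k^2/(2m^2)&0\le k\le m,\\
1-(2m-k)^2/(2m^2)&m<k<2m,\\
1-2^{2m-1-k}/(2m^2)&2m\le k<K,\\
1&k=K.
\end{cases}$$

*Claim 1: For $k<K$, we have $B_k\le h_k^2/(\eta\min\{a_k,1-a_k\})$.*

Put $\rho=\eta\min\{a_k,1-a_k\}/h_k$. The function $\min\{x,1-x\}$ is concave and nonnegative on $[0,1]$. Hence $\eta\min\{x,1-x\}\ge\rho(x-a_{k-1})$ for $x\in[a_{k-1},a_k]$, that is,

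$$g(x)-a_{k-1}\le(1-\rho)(x-a_{k-1}).$$

Once an iterate of $g$ is at most $a_{k-1}$, all later ones are too. So $B_k=0$ if $\rho\ge1$, and otherwise $B_k\le h_k\sum_{s\ge1}(1-\rho)^s\le h_k/\rho$. This proves the claim.

*Claim 2: For all $k$, we have $B_k\le9/(\varepsilon m^2)$.*

We evaluate the ratio $h_k^2/\min\{a_k,1-a_k\}$ in each range.

- For $1\le k\le m$, it equals $(2k-1)^2/(2m^2k^2)\le2/m^2$.
- For $m<k<2m$, with $j=2m-k\ge1$, it equals $(2j+1)^2/(2m^2j^2)\le9/(2m^2)$.
- For $2m\le k<K$, we have $h_k=1-a_k$, and it equals $h_k\le1/(4m^2)$.

Since $\eta\ge\varepsilon/2$, Claim 1 gives the bound for $k<K$. The last slice has $h_K\le1/(2nm^2)$, so $B_K\le nh_K\le1/(2m^2)$. This proves the claim.

Finally, summation by parts gives

$$\sum_{k=1}^Kh_k\tau_k=2\Delta+\sum_{k=0}^{K-1}(1-a_k)\le2\Delta+2m+1,$$

because the terms with $k\ge2m$ decrease geometrically and sum to less than $1$. By Lemma 2 and Claim 2, the delay is at most

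$$2\Delta+2m+1+\frac{9\Delta}{\varepsilon m^2}\le2\Delta+2R+3+9R\le2\Delta+14R.\qquad∎$$

## 6. The Lower Bound

We now show that neither bound can be improved by more than a constant factor. The proof uses much less than atomicity.

Let $v_0,\dots,v_{\ell-1}$ be a simple directed cycle of $\mathcal D$, with arcs $e_i=(v_i,v_{i+1})$ and indices taken modulo $\ell$. For $\varepsilon\ge0$, call a protocol *$\varepsilon$-fair* on this cycle if, for every $i$:

- (f.1) When all parties conform, $\mathbf E[x_{e_i}]\ge3/4$.
- (f.2) When $v_i$ conforms, $\mathbf E[x_{e_i}]\le\mathbf E[x_{e_{i-1}}]+\varepsilon$, whatever the others do.

**Theorem 3.** *In the model of Section 2, with or without a public coin, every protocol that is $\varepsilon$-fair on a cycle of length $\ell$ has delay*

$$\Lambda\ge\max\Big\{\tfrac34\Delta,\ \tfrac1{16}\min\big\{\sqrt{\ell\Delta},\,(\Delta/\varepsilon)^{1/3}\big\}\Big\}.$$

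The idea is to let the protocol run normally for $t$ ticks, and then force information to travel around the cycle, one transaction at a time. For $t=0$ almost nothing is paid, while for $t\approx4\Lambda$ at least half is paid. So some single tick changes the payment by $\Omega(1/\Lambda)$. If that tick is granted on one part of the cycle and withheld on another, the two parts must keep enough pending to reconcile their payments later.

Since all chains are public, the deviating parties cannot hide a chain from a conforming party. What they can do is pretend to see different chains themselves. We first make this precise. Fix an $\varepsilon$-fair protocol with finite delay $\Lambda$.

**Ring runs.** A *ring run* is an imaginary execution in which each party has an inbox and *holds* its own copy of every chain. The only exception is that $v_i$ and $v_{i+1}$ hold one shared copy of the chain of $e_i$.

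*Site $i$* consists of this shared copy, together with the inbox and the unshared copies of $v_i$. The inboxes and copies of parties off the cycle belong to site $0$. Distances between sites are measured along the undirected cycle. The *record* of a site at time $t$ is the full history of its copies and inboxes.

Each party runs its prescribed program on its inbox and the copies it holds. A message sent in tick $t$ is *offered* to the recipient's inbox in tick $t$. A transaction submitted to a chain in tick $t$ is offered to all copies of that chain in tick $t+\Delta-1$. All copies receive the same public coins, and transactions accepted in the same tick are put in a fixed order.

A pattern, fixed in advance, declares each site open or closed in each tick.

- An *open* site accepts everything offered to it.
- In a *closed* site, inboxes accept nothing, and each copy accepts only the transactions of its holders.

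We also allow one party to be *silent*, sending nothing at all. For a ring run $Q$, let $X_i(Q)$ be the final payment on the shared copy of $e_i$. We couple all ring runs by giving them the same setup, private randomness and public coins.

If all sites are always open and nobody is silent, then all copies of a chain are identical. That run is the real execution in which everyone conforms and every transaction takes $\Delta$ ticks.

**Lemma 4.** *Let $Q$ be a ring run in which $v_i$ is not silent. Then $\mathbf E[X_i(Q)]\le\mathbf E[X_{i-1}(Q)]+\varepsilon$. Also, the expected fraction pending at time $t$ on the shared copy of $e_i$ is at most $\Lambda/(t+1)$.*

*Proof.* We describe a real execution in which $v_i$ conforms and the real chains are the copies that $v_i$ holds in $Q$. Every transaction takes exactly $\Delta$ ticks. The other parties jointly simulate their own programs and inboxes, and all the copies that $v_i$ does not hold. They submit a simulated transaction to a real chain exactly when the copy held by $v_i$ would accept it. They know this at submission time, since the pattern is fixed. They treat messages to $v_i$ in the same way.

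The copies held by $v_i$ accept all its transactions, just as the real chains do. The simulation needs each message or transaction of $v_i$ only from the time it is offered. By then the message has reached a deviating party, or the transaction has appeared on a public chain. So, by induction on ticks, the real execution reproduces $Q$.

Party $v_i$ holds the shared copies of both $e_{i-1}$ and $e_i$, so (f.2) gives the first statement. For the second, $p_{e_i}$ is nonincreasing, and hence $(t+1)\,\mathbf E[p_{e_i}(t)]\le\Lambda$. ∎

Let $N_d(i)$ be the set of sites within distance $d$ of site $i$.

**Lemma 5.** *Let $t\ge0$ and $d\ge1$. Let $Q,Q'$ be ring runs in which all sites are closed after tick $t$. Suppose that the sites in $N_d(i)$ have the same records in both runs at time $t$, and that no holder of a copy in these sites is silent in either run. Then*

$$\mathbf E\,|X_i(Q)-X_i(Q')|\le\frac{\Lambda}{d\Delta}.$$

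*Proof.* Apart from coins, a closed site $j$ receives in tick $t'$ only transactions submitted in tick $t'-\Delta+1$ by the holders of its copies. These parties read only sites $j-1$, $j$ and $j+1$. So the new entries are determined by the common randomness and the records of those three sites at time $t'-\Delta$. (There are no such transactions if $t'<\Delta$.)

By induction on $b=0,\dots,d$, the sites in $N_{d-b}(i)$ have the same records in both runs at time $t+b\Delta$. In particular, the shared copy of $e_i$ has the same transcript at time $t+d\Delta$. By (1), the two final payments differ by at most the fraction pending at that time. Lemma 4 bounds its expectation. ∎

*Proof of Theorem 3.* Since $p_e(0)=1$, we have $\Lambda\ge1$. Consider the execution in which everyone conforms and every transaction takes $\Delta$ ticks. No transaction is recorded before time $\Delta$, so nothing is paid before then. By (1), $p_{e_0}(t)\ge x_{e_0}$ for $0\le t<\Delta$. Condition (f.1) now gives $\Lambda\ge3\Delta/4$.

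Let $P_t$ be the ring run, with no silent party, in which all sites are open in ticks $1,\dots,t$ and closed afterwards. Let $\mu_t=\max_i\mathbf E[X_i(P_t)]$. In the first two claims below, $d$ is any integer with $1\le d\le\ell/6$, and $q=\Lambda/(d\Delta)$. Given $i$, we put $j=i-2d-1$. The sets $N_d(i)$ and $N_d(j)$ are disjoint, because $4d+2\le\ell$.

*Claim 1: $\mu_0\le q+3d\varepsilon$.*

Fix $i$, and let $Q$ be $P_0$ with $v_j$ silent. Then $X_j(Q)=0$ by (m.3). Applying Lemma 4 to $v_{j+1},\dots,v_i$ gives $\mathbf E[X_i(Q)]\le(2d+1)\varepsilon\le3d\varepsilon$. Party $v_j$ holds copies only in sites $j-1$ and $j$, which lie in $N_d(j)$ and hence outside $N_d(i)$. So Lemma 5 applies to $P_0$ and $Q$ with $t=0$, and the claim follows.

*Claim 2: $\mu_t\le\mu_{t-1}+2q+3d\varepsilon$ for $t\ge1$.*

Fix $i$. Let $Q$ be the same as $P_t$, except that in tick $t$ only the sites in $N_d(i)$ are open. The runs $P_{t-1}$, $Q$ and $P_t$ coincide through time $t-1$, so the same items are offered in tick $t$ in all three. At time $t$, therefore, $Q$ agrees with $P_t$ on $N_d(i)$ and with $P_{t-1}$ on $N_d(j)$. We apply Lemma 5, then Lemma 4 along the path from $j$ to $i$, and then Lemma 5 again:

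$$\begin{aligned}
\mathbf E[X_i(P_t)]&\le\mathbf E[X_i(Q)]+q\\
&\le\mathbf E[X_j(Q)]+q+3d\varepsilon\\
&\le\mathbf E[X_j(P_{t-1})]+2q+3d\varepsilon.
\end{aligned}$$

This proves the claim.

*Claim 3: $\mu_T\ge1/2$ for $T=\lfloor4\Lambda\rfloor$.*

Through time $T$, the run $P_T$ coincides with the execution in which everyone conforms. By (1), (f.1) and Lemma 4, the expected amount paid on $e_0$ by then is at least $3/4-\Lambda/(T+1)\ge1/2$. Payments never decrease, which proves the claim.

The three claims give $1/2\le(T+1)(2q+3d\varepsilon)$. Since $T+1\le5\Lambda$, we obtain

$$1\le\frac{20\Lambda^2}{d\Delta}+30\Lambda d\varepsilon\qquad\text{for every integer }1\le d\le\ell/6.\tag{5}$$

Now take $d=\lceil40\Lambda^2/\Delta\rceil$. From $\Lambda\ge1$ and $\Lambda\ge3\Delta/4$ we get $\Lambda^2/\Delta\ge3/4$, so $d\le42\Lambda^2/\Delta$.

If $d>\ell/6$, then $252\Lambda^2>\ell\Delta$, and so $\Lambda>\sqrt{\ell\Delta}/16$.

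Otherwise (5) applies, and its first term is at most $1/2$. Hence $1/2\le30\Lambda d\varepsilon\le1260\Lambda^3\varepsilon/\Delta$. This forces $\varepsilon>0$ and $\Lambda\ge(\Delta/\varepsilon)^{1/3}/16$. ∎

*Comment.* The deviating parties in Lemma 4 only run the prescribed programs, in real time, and discard some messages. They forge nothing and predict no coin. So the bound applies whatever cryptography the parties use, even if fairness and delay are promised only against efficient adversaries.

**Corollary 1.** *In the model of Section 2, the following hold.*

1. *With a public coin, the optimal delay of an atomic protocol for the worst feasible $n$-party system with indivisible assets is $\Theta(\Delta+\sqrt{n\Delta})$. Every h-swap system with a Hamiltonian cycle requires this delay.*
2. *For $0<\varepsilon\le1$, with or without a public coin, the optimal delay of an atomic protocol for the worst additive $n$-party system with divisible assets and margin $\varepsilon$ is $\Theta(\Delta+\min\{\sqrt{n\Delta},(\Delta/\varepsilon)^{1/3}\})$.*

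*Proof.* The upper bounds are Theorems 1 and 2.

An h-swap system with a Hamiltonian cycle is strongly connected, and hence feasible [4, 13]. Liveness forces all assets to be transferred when everyone conforms. Safety forces $x_{e_i}\le x_{e_{i-1}}$ when $v_i$ conforms. So an atomic protocol is $0$-fair on the cycle, and Theorem 3 applies with $\ell=n$.

For the second statement, take the directed $n$-cycle with $w_e^-=1$ and $w_e^+=1+\varepsilon$ on every arc. It has margin $\varepsilon$, as in Example 2. Liveness requires every payoff to be at least $\varepsilon$. The payoffs sum to $\varepsilon\sum_ex_e$, so every $x_e$ must equal $1$ when everyone conforms. Safety gives $x_{e_i}\le(1+\varepsilon)x_{e_{i-1}}\le x_{e_{i-1}}+\varepsilon$ when $v_i$ conforms. So an atomic protocol is $\varepsilon$-fair, and Theorem 3 applies again. ∎

In particular, a delay of $O(\Delta)$, that is, a constant number of transaction times, can be guaranteed in the first class exactly when $n=O(\Delta)$. In the second class it can be guaranteed exactly when $\min\{n,\varepsilon^{-1/2}\}=O(\Delta)$.

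## 7. Related Works

The protocols of Herlihy [13] and Imoto et al. [15], and the timelock protocol of Herlihy, Liskov and Shrira [14], have timeouts of order $n\Delta$ on a cycle. Chan, Chrobak and Lesani [4] studied the existence of atomic protocols under general preferences. Theorem 1 takes their subgraph $\mathcal G$ as given, and does not avoid the hardness of finding it. Clark et al. [5] characterized the digraphs for which plain hashed timelock contracts suffice. Xue and Herlihy [20] compensate parties for locked assets. Xiao et al. [19] run the steps of a swap in parallel and let parties renew locks when time runs short. Our measure counts such renewals.

Linear timeouts can be avoided when all contracts can consult or verify a common ledger. Examples are Sprites [16] and Blitz [1] on a single chain, and the certified and witness blockchains of [14, 21]. Assumption (m.2) excludes these, and Theorem 3 measures the cost of doing without them.

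Splitting a divisible swap into small consecutive payments was advocated by Robinson [18]. Dubovitskaya et al. [8] analyze the incentive to abandon such an exchange after receiving a payment. One can also split an $n$-party swap into $\sqrt n$ consecutive atomic swaps, each fast when everyone conforms. This simple method gives delay $O(\Delta\sqrt n)$. It does not cover indivisible assets, and its delay grows with $n$ whatever the margin.

The ladder combines several known ideas. Jointly signed, numbered states come from state channels [16], and the relay rule comes from [7]. A randomly chosen decisive step appears in contract signing [2, 17], and a random threshold on graded values appears in Byzantine agreement [10]. In those works an unlucky choice causes an unfair or inconsistent result. Here it causes only a longer wait. The probabilistic swaps of [12] have a different aim, which is to exchange an asset for a lottery.

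Our lower bound draws on the ring arguments of Fischer, Lynch and Merritt [9], the chain argument of Garay et al. [11], and round-by-round comparisons in the style of Cleve [6]. The result of [11] gives a linear lower bound for randomized broadcast when only a constant number of parties are honest. A swap may be cancelled whenever someone deviates, so that bound does not carry over. We know of no earlier tight bounds on the average delay of swaps.

## 8. Conclusion

For isolated chains in the synchronous model, we determined the optimal average delay of atomic swaps, up to constant factors, in two classes of systems. With indivisible assets and a public coin it is $\Theta(\Delta+\sqrt{n\Delta})$. With divisible assets and additive preferences of margin $\varepsilon\in(0,1]$ it is $\Theta(\Delta+\min\{\sqrt{n\Delta},(\Delta/\varepsilon)^{1/3}\})$. Preferences thus govern the speed of a swap as well as its feasibility. The bounds are tight for the worst system in each class, and the optimal delay of an arbitrary given system remains open.
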